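# Optimization under Rank-Correlation Ambiguity: Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common model of stochastic ambiguity fixes the marginal distribution functions of the uncertain parameters and restricts their second moments. For uniform marginals, the attainable correlation matrices are Spearman's rank-correlation matrices, whose characterization is a long-standing problem. We show that every convex subset of a cube that is defined by a recursively enumerable family of rational linear inequalities is, in some dimension, a rational affine section of the set of these matrices. Consequently, in every sufficiently large fixed dimension, this set is not semialgebraic and no algorithm decides whether a rational matrix belongs to it. With rational histograms as marginals, undecidability holds already in dimension four. For ambiguity sets given by uniform marginals and one exact moment constraint, with the dimension part of the input, no algorithm approximates minsup-values to a fixed accuracy. In one particular instance, relaxing the constraint yields lopsided convergence, but the price of robustness vanishes at no computable rate. The correlation matrices in all the constructions are singular.

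**Key words.** stochastic ambiguity, rank correlation, copulas, marginal problem, undecidability, lopsided convergence, price of robustness

**AMS subject classifications.** 90C15, 90C47, 62H05, 03D35

## 1. Introduction

Information about an uncertain vector often consists of a distribution function for each component and some correlations. Optimization under stochastic ambiguity then guards against every joint distribution that agrees with these data; see [9] for a survey. Royset and Wets [12] develop a variational theory for such problems, with ambiguity sets specified through distribution functions and moments. They prove that shrinking relaxations of moment constraints lead to lopsided convergence [12, Example 12], and they bound solution errors by distances between ambiguity sets [12, Corollary 5.7]. To turn these results into numerical guarantees, one must answer two questions from the data. Is the ambiguity set nonempty? How small must a relaxation be to achieve a prescribed accuracy?

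This paper shows that neither question has an algorithmic answer, even when all marginals are uniform and the remaining data are finitely many rational numbers.

For uniform marginals and a fully specified correlation matrix, the first question asks which matrices are rank-correlation matrices. The problem is familiar in risk management [4] and simulation [7]. Devroye and Letac [3] prove that every correlation matrix of order at most nine qualifies. Wang, Wang, and Wang [15] give counterexamples of every order from twelve on. Ghosh and Henderson [7] construct linear programs that settle the question for any matrix off the boundary of the attainable set. We show that in large dimensions no procedure can handle the boundary as well, and that no finite combination of polynomial inequalities describes the set. Both facts follow from an exact description of its rational affine sections.

Several earlier results are related in spirit. De Loera and Onn [2] represent every rational polytope as a three-way transportation polytope. Discrete tomography [6] and various multimarginal transport problems [1] are NP-hard. All of these problems are finite and hence decidable. Undecidability is known for translation-invariant marginal problems on an infinite lattice [17] and for quantum correlations of fixed size [5]. Our setting involves only finitely many ordinary random variables. To our knowledge, no undecidability result for rank correlations has been published.

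The proof has two parts. First, we show that linear equations among uniform variables can force a variable to take only the values $\pm1$, and can force multiplication by such a variable. This builds on the use of Archimedes' theorem in [3] and of fourth moments in [15]. Second, we use the resulting case distinctions to impose self-similar linear equations on conditional probabilities. These equations evaluate a polynomial at all nonnegative integer points at once, as in the classical reduction of Hilbert's tenth problem to weighted automata [13].

Section 2 states the main results. Section 3 develops the rigidity properties of uniform marginals, and section 4 proves universality. Section 5 turns to solution estimates and the price of robustness. The appendix treats dimension four.

## 2. Problem formulation and main results

### 2.1. Ambiguity sets

Let $\mathcal U_m$ be the set of distribution functions on $\mathbb R^m$ whose marginals are uniform on $[-1,1]$. It is convex and compact under weak convergence, or equivalently under the hypo-distance [12, Theorem 3.2]. Put
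$$
R(F):=3\int\xi\xi^\top dF(\xi),\qquad \mathcal R_m:=\{R(F):F\in\mathcal U_m\}.
$$
The compact convex set $\mathcal R_m$ consists of the Spearman rank-correlation matrices of $m$-dimensional random vectors with continuous marginals. For an integer matrix $A$ with $m$ columns and $r\ge0$, consider the ambiguity set
$$
D(A,r):=\Big\{F\in\mathcal U_m:\int\|A\xi\|_2^2\,dF(\xi)\le r\Big\}.
$$
Its moment constraint is a single linear inequality in $R(F)$. For $r=0$, it says that $A\xi=0$ almost surely.

A set is *recursively enumerable* if some algorithm lists its elements. Throughout, $H\subset\mathbb N=\{1,2,\dots\}$ is the halting set, which is recursively enumerable but not decidable.

**Definition 2.1** (effective convex set). A possibly empty set $K\subset[-1,1]^n$ is an *effective convex set* if
$$
K=\Big\{p\in[-1,1]^n: c_0+\sum_{l=1}^n c_lp_l\ge0\quad\forall c\in W\Big\}
$$
for a recursively enumerable $W\subset\mathbb Z^{n+1}$. Such a set is always given by an algorithm that lists $W$.

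We need the following version of the approximation in [7].

**Proposition 2.2** (chessboard approximation). *From $m,N\in\mathbb N$ one can compute a rational polytope $\mathcal R_m^N\subset\mathcal R_m$ such that every matrix in $\mathcal R_m$ is within $12/N$, entrywise, of a matrix in $\mathcal R_m^N$.*

*Proof.* Divide $[-1,1]^m$ into $N^m$ equal cubes. The members of $\mathcal U_m$ with constant density on each cube form a rational polytope. Let $\mathcal R_m^N$ be its image under $R$. Given $F\in\mathcal U_m$, spread the mass of each cube uniformly over that cube. This preserves the marginals and moves each coordinate by at most $2/N$, so it changes $3\xi_i\xi_j$ by at most $12/N$. ∎

### 2.2. Main results

**Theorem 2.3** (universality). *From an effective convex set $K\subset[-1,1]^n$ one can compute a dimension $m>n$, an integer matrix $A$ with $m$ columns, and an affine map $p\mapsto R_p$ with rational coefficients, from $\mathbb R^n$ to the symmetric $m\times m$ matrices, such that the following hold:*

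(i) *$K=\{\pi(F):F\in D(A,0)\}$, where $\pi_l(F):=6n\int\xi_1\xi_{l+1}\,dF(\xi)$ for $l=1,\dots,n$.*

(ii) *$K=\{p\in\mathbb R^n:R_p\in\mathcal R_m\}$.*

*Conversely, every subset of $[-1,1]^n$ that has the form in* (ii) *for a rational affine map is an effective convex set.*

The proof is completed in section 4.

**Corollary 2.4** (undecidability).

(i) *There is $m_0$ such that, for each fixed $m\ge m_0$, no algorithm decides whether a rational $m\times m$ correlation matrix belongs to $\mathcal R_m$. For these $m$, the set $\mathcal R_m$ is not semialgebraic.*

(ii) *No algorithm decides, given an integer matrix $A$ of arbitrary size, whether $A\xi=0$ has a solution in random variables that are each uniform on $[-1,1]$.*

*Proof.* Define $K\subset[-1,1]^2$ by the inequalities
$$
p_2-\frac{2p_1}{j}+\frac1{j^2}\ge\Big(\frac1j-\frac1{j+1}\Big)^2,\qquad j\in H.
$$
At $p=(t,t^2)$ the left-hand side equals $(t-1/j)^2$. Hence, for $i\in\mathbb N$, we have $(1/i,1/i^2)\in K$ if and only if $i\notin H$. Theorem 2.3 supplies a dimension $m_0$ in which
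$$
R_{(1/i,1/i^2)}\in\mathcal R_{m_0}\quad\Longleftrightarrow\quad i\notin H.
$$
Being a correlation matrix is a decidable necessary condition, so membership remains undecidable among correlation matrices.

Both $H$ and its complement are infinite. Thus $\{t:R_{(t,t^2)}\in\mathcal R_{m_0}\}$ has infinitely many connected components, and $\mathcal R_{m_0}$ is not semialgebraic. Appending an identity block extends both conclusions to $m>m_0$.

For (ii), apply Theorem 2.3(i) to the set that is empty if $j\in H$ and equals $[-1,1]$ otherwise. Its defining algorithm lists the inequality $-1\ge0$ if and when $j$ appears in $H$. ∎

Part (ii) contrasts with the case of a single equation $\sum_i a_i\xi_i=0$, which is solvable if and only if $2\max_i|a_i|\le\sum_i|a_i|$; see [14].

The dimension $m_0$ produced by the proof is very large, and we do not estimate it. Four dimensions suffice if the marginals may vary. A *rational histogram* is a probability density on $\mathbb R$ that is a step function with finitely many rational breakpoints and rational values.

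**Theorem 2.5** (four projections). *No algorithm decides, given four rational histograms, whether they are the densities of $\zeta_1$, $\zeta_2$, $\zeta_1+\zeta_2$, and $\zeta_1-\zeta_2$ for some random vector $(\zeta_1,\zeta_2)$. Consequently, no algorithm decides whether a four-dimensional random vector exists with given rational histograms as marginal densities and a given rational covariance matrix.*

The proof uses Proposition 4.1 and is given in the appendix. The corresponding question for three projections is that of joint mixability [14, 16], which we do not settle.

## 3. Foundations for uniform marginals

Call a random variable *folded-uniform* if its absolute value is uniform on $[0,1]$. Multiplying a vector with folded-uniform components by one independent fair sign makes every component uniform on $[-1,1]$. This preserves second moments and homogeneous linear equations, so it suffices to construct folded-uniform variables.

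### 3.1. Spheres and signs

Fix a finite set $\mathcal E\subset\mathbb Q^3$ of unit vectors, containing the coordinate vectors, such that $\{\langle e,\cdot\rangle^2:e\in\mathcal E\}$ spans the quadratic forms and $\{\langle e,\cdot\rangle^4:e\in\mathcal E\}$ spans the quartic forms. Such a set exists because powers of linear forms span these spaces and rational points are dense on the unit sphere.

A random vector $Z$ in $\mathbb R^3$ is *round* if $\langle e,Z\rangle$ is folded-uniform for every $e\in\mathcal E$. By Archimedes' theorem, a vector that is uniform on the unit sphere is round.

**Lemma 3.1** (rigidity).

(i) *A round vector has norm one almost surely.*

(ii) *If $Z$ is round and the six variables $(Z_i\pm\varepsilon)/2$ are folded-uniform, then $\varepsilon\in\{-1,1\}$ almost surely. Conversely, these hypotheses hold whenever $\varepsilon\in\{-1,1\}$ and $Z$ is independent of $\varepsilon$ and uniform on the unit sphere.*

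(iii) *If $X$ is folded-uniform, $\Theta$ is an independent uniform angle, and $Y=\sqrt{1-X^2}\,(\cos\Theta,\sin\Theta)$, then $(X,Y)$ is round.*

*Proof.* (i) By the choice of $\mathcal E$, a round vector $Z$ has the same moments of orders two and four as the uniform distribution on the sphere. Hence $\mathbb E(\|Z\|_2^2-1)^2=0$.

(ii) Taking expectations in $(Z_1+\varepsilon)^2+(Z_1-\varepsilon)^2=2Z_1^2+2\varepsilon^2$ gives $8/3=2/3+2\mathbb E\varepsilon^2$. Thus $\mathbb E\varepsilon^2=1$. By (i),
$$
\sum_{i=1}^3\big[(Z_i+\varepsilon)^4+(Z_i-\varepsilon)^4\big]=2\sum_{i=1}^3Z_i^4+12\varepsilon^2+6\varepsilon^4.
$$
Taking expectations gives $96/5=6/5+12+6\mathbb E\varepsilon^4$. Thus $\mathbb E\varepsilon^4=1$ and $\mathbb E(\varepsilon^2-1)^2=0$. For the converse, condition on $\varepsilon$. Each of the six variables is then uniform on $[0,1]$ or on $[-1,0]$.

(iii) After multiplication by an independent fair sign, the vector has uniform height and independent uniform longitude. It is then uniform on the sphere. ∎

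### 3.2. Linearization of case distinctions

**Definition 3.2** (scheme). A *scheme* consists of variables $X_1,\dots,X_q$, a finite set $\Lambda$ of labels, and, for each $\lambda\in\Lambda$, finitely many equations $\langle a,X\rangle=b$ with rational coefficients. A *realization* is a random pair $(J,X)\in\Lambda\times[0,1]^q$ such that each $X_i$ is uniform on $[0,1]$ and $X$ almost surely satisfies the equations of the label $J$.

**Proposition 3.3** (linearization). *From a scheme and maps $\eta_1,\dots,\eta_n:\Lambda\to\{-1,1\}$ one can compute $m>n$ and an integer matrix $A$ with $m$ columns such that the following hold:*

(i) *For every $F\in D(A,0)$ there is a realization $(J,X)$ with*
$$
\int\xi_1\xi_{l+1}\,dF(\xi)=\mathbb E[\eta_l(J)X_1^2],\qquad l=1,\dots,n.
$$

(ii) *There are an auxiliary random element $\omega$ and a bounded Borel map $\Xi(\lambda,x,\omega)\in\mathbb R^m$, defined for $\lambda\in\Lambda$ and $x\in[0,1]^q$, with these properties:*

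- (a) *$\Xi_1\Xi_{l+1}=\eta_l(\lambda)x_1^2$, and $A\Xi=0$ whenever $x$ satisfies the equations of $\lambda$.*
- (b) *For each $\lambda$, the entries of $\mathbb E_\omega[\Xi\Xi^\top]$ are rational polynomials in $x$ of degree at most two, which can be computed.*
- (c) *If $(J,X)$ is a realization independent of $\omega$, then the distribution function of $\Xi(J,X,\omega)$ belongs to $D(A,0)$.*

*Proof.* Let $\Lambda_0=\Lambda\cup\{0\}$, where $0$ is a new symbol. For $\lambda\in\Lambda_0$ and $i\le q$, introduce scalars $\varepsilon_\lambda$ and $X_{i\lambda}$ and vectors $Z_\lambda\in\mathbb R^3$ and $Y_i\in\mathbb R^2$. Collect them in a vector $\zeta$, and impose the following requirements:

- (C1) Each $Z_\lambda$ is round, and $(Z_{\lambda k}\pm\varepsilon_\lambda)/2$ is folded-uniform for $k=1,2,3$.
- (C2) Each $(X_{i\lambda},Y_i)$ is round.
- (C3) Each $2X_{i\lambda}-\varepsilon_\lambda$ is folded-uniform.
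- (C4) The variables $X_{10}$ and $\frac12\sum_{\lambda\in\Lambda}\eta_l(\lambda)(X_{10}+X_{1\lambda})$, $l=1,\dots,n$, are folded-uniform.
- (C5) $\sum_{\lambda\in\Lambda}(\varepsilon_0+\varepsilon_\lambda)=2\varepsilon_0$.
- (C6) $\sum_i a_i(X_{i0}+X_{i\lambda})=b(\varepsilon_0+\varepsilon_\lambda)$ for each equation $\langle a,X\rangle=b$ of each $\lambda\in\Lambda$.

Requirements (C1)–(C4) say that the components of $M\zeta$ are folded-uniform, for a rational matrix $M$. List the forms in (C4) first, and let $m$ be the number of rows of $M$. Requirements (C5) and (C6) define a rational subspace $L$. Choose an integer matrix $A$ with $\ker A=M(L)$.

To prove (i), let $\xi$ have distribution function $F\in D(A,0)$. A linear right inverse of $M:L\to\ker A$ produces a random vector $\zeta$ that satisfies all six requirements and $M\zeta=\xi$.

By (C1) and Lemma 3.1, every $\varepsilon_\lambda$ is a sign. By (C2), $|X_{i\lambda}|=(1-\|Y_i\|_2^2)^{1/2}$ does not depend on $\lambda$. Call this value $X_i$; it is uniform on $[0,1]$. By (C3), $|2X_{i\lambda}-\varepsilon_\lambda|\le1$, so $\varepsilon_\lambda X_{i\lambda}\ge0$. Therefore
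$$
X_{i\lambda}=\varepsilon_\lambda X_i.
$$
By (C5), exactly one $\lambda\in\Lambda$ has $\varepsilon_\lambda=\varepsilon_0$. Call it $J$. Then (C6) says that $X$ satisfies the equations of $J$. Finally, $\xi_1=\varepsilon_0X_1$ and $\xi_{l+1}=\varepsilon_0\eta_l(J)X_1$, which proves (i).

For (ii), let $\omega$ consist of a fair sign $s$, uniform angles $\Theta_i$, and uniform points $Z_{\lambda'}$, $\lambda'\in\Lambda_0$, on the sphere, all independent. Given $(\lambda,x)$, set $\varepsilon_0=\varepsilon_\lambda=1$ and $\varepsilon_{\lambda'}=-1$ for the other labels. Put
$$
X_{i\lambda'}=\varepsilon_{\lambda'}x_i,\qquad Y_i=\sqrt{1-x_i^2}\,(\cos\Theta_i,\sin\Theta_i),\qquad \Xi=sM\zeta.
$$
Property (a) follows by substitution. Averaged over $\omega$, the vectors $Y_i$ and $Z_{\lambda'}$ have second-moment matrices $(1-x_i^2)I/2$ and $I/3$, and their products with all other components of $\zeta$ have mean zero. This gives (b). Property (c) follows from Lemma 3.1 and the fact that $|2X_i-1|$ is uniform on $[0,1]$. ∎

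## 4. Encoding of convex sets

### 4.1. Refinement systems

A *refinement system* is a finite list of equations
$$
\sum_\kappa\Big[a_\kappa f_\kappa(t)+b_\kappa f_\kappa\Big(\frac t2\Big)+c_\kappa f_\kappa\Big(\frac{1+t}2\Big)\Big]=\gamma\qquad\text{for a.e. }t\in(0,1),
$$
with rational coefficients and finitely many unknown functions $f_\kappa$. A *solution* consists of Borel functions with values in $[0,1]$ that satisfy the equations.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [11]. It states that, from an algorithm listing a set of tuples of nonnegative integers, one can compute an integer polynomial $\Phi$ such that a tuple $u$ is listed if and only if $\Phi(u,u')=0$ for some tuple $u'$ of nonnegative integers.

**Proposition 4.1** (encoding by refinement). *From an effective convex set $K\subset[-1,1]^n$ one can compute a refinement system, with $y_0,y_1,\dots,y_n$ among its unknowns, such that the following hold:*

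(i) *Every solution satisfies $(2y_l(t)-1)_{l=1}^n\in K$ for a.e. $t$.*

(ii) *For $p\in\mathbb R^n$ there are bounded functions $f_\kappa^p$, affine in $p$, that satisfy the equations and have $y_l\equiv(1+p_l)/2$ for $l\ge1$. They form a solution when $p\in K$.*

(iii) *For $\rho=0,1,2$, the integrals of $t^\rho f_\kappa^p(t)$ over $(0,1/2)$ and over $(1/2,1)$ are rational affine functions of $p$, which can be computed.*

*Proof.* Substitute $p_l=2y_l-1$ and put $y_0=1$. Then $K$ becomes a set $K'\subset[0,1]^n$ defined by inequalities $\sum_{l=0}^nc_ly_l\ge0$, with $c$ in a recursively enumerable set $W'\subset\mathbb Z^{n+1}$.

Choose $\Phi$ so that nonnegative integer vectors $w^+,w^-$ satisfy $w^+-w^-\in W'$ if and only if $\Phi(w^+,w^-,w^0)=0$ for some nonnegative integer vector $w^0$. Write $w=(w^+,w^-,w^0)\in\mathbb N_0^k$, and define
$$
Q(w,y):=\sum_{l=0}^n(w_l^+-w_l^-)y_l+\Phi(w)^2\sum_{l=0}^nw_l^-.
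$$
If $\Phi(w)\ne0$, then $Q(w,\cdot)\ge0$ on $[0,1]^n$. The remaining $w$ yield exactly the inequalities of $K'$. Hence, for $y\in[0,1]^n$,
$$
y\in K'\quad\Longleftrightarrow\quad Q(w,y)\ge0\quad\forall w\in\mathbb N_0^k. \tag{1}
$$
For a sufficiently large $N$, expand
$$
Q(w,y)=\sum_{\alpha\in\{0,\dots,N\}^k}\ \sum_{l=0}^n q_{\alpha,l}\,y_l\prod_{i=1}^k\binom{w_i}{\alpha_i},
$$
and let $\bar q=1+\sum_{\alpha,l}|q_{\alpha,l}|$.

The unknowns of the system are a function $z$ and functions $g_{\alpha,l}$, where $0\le l\le n$ and $\alpha$ is a string of length at most $k$ over $\{0,\dots,N\}$. For the empty string, $g_{\emptyset,l}$ is the unknown $y_l$. Impose $y_0\equiv1$. For every string $\alpha$ of length less than $k$ and every $a\in\{0,\dots,N\}$, impose
$$
g_{(\alpha,a),l}\Big(\frac t2\Big)=\frac{g_{(\alpha,a),l}(t)+g_{(\alpha,a-1),l}(t)}2,\qquad
g_{(\alpha,a),l}\Big(\frac{1+t}2\Big)=\mathbf 1_{\{a=0\}}\,g_{\alpha,l}(t), \tag{2}
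$$
where $g_{(\alpha,-1),l}=0$. The last equation is
$$
\bar q\,z(t)=\sum_{\alpha\in\{0,\dots,N\}^k}\ \sum_{l=0}^nq_{\alpha,l}\,g_{\alpha,l}(t). \tag{3}
$$

For $j\ge0$, let $T_j(t)=2^{-j-1}(1+t)$. The images of these maps partition $(0,1)$ up to a countable set. By Pascal's rule and induction on $j$, the equations (2) are equivalent to
$$
g_{(\alpha,a),l}(T_jt)=2^{-j}\binom ja g_{\alpha,l}(t)\qquad\text{for all }j\ge0\text{ and a.e. }t. \tag{4}
$$
Applying (4) $k$ times in (3), we obtain
$$
\bar q\,z(T_{w_k}\cdots T_{w_1}t)=2^{-(w_1+\dots+w_k)}Q(w,y(t)) \tag{5}
$$
for all $w\in\mathbb N_0^k$ and a.e. $t$. Since a solution has $z\ge0$, assertion (i) follows from (1).

For (ii), start from the prescribed constants $y_l$ and define the other functions by (4) and (3). Suppose that $p\in K$. Since $0\le2^{-j}\binom ja\le1$, every $g_{\alpha,l}$ takes values in $[0,1]$. Moreover, $z\le1$ by the choice of $\bar q$, and $z\ge0$ by (1) and (5).

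For (iii), formula (4) gives
$$
\int_0^1t^\rho g_{(\alpha,a),l}(t)\,dt=2^{-\rho-1}\Big[\sum_{j\ge0}\binom ja2^{-j(\rho+2)}\Big]\int_0^1(1+t)^\rho g_{\alpha,l}(t)\,dt.
$$
The bracket equals $\vartheta^a/(1-\vartheta)^{a+1}$ with $\vartheta=2^{-\rho-2}$. The term $j=0$ gives the integral over $(1/2,1)$. Induction on the length of $\alpha$, together with (3), completes the proof. ∎

### 4.2. Proof of Theorem 2.3

We convert the system of Proposition 4.1 into a scheme and then apply Proposition 3.3.

*Step 1: Normal form.* Call $u(t)$ a *whole term*, and call $\frac12u((\delta+t)/2)$, with $\delta\in\{0,1\}$, a *half term with digit $\delta$*. Clear denominators, replace $-f_\kappa$ by $(1-f_\kappa)-1$, and repeat terms as needed. Each equation then says that a sum of such terms, each with $u=f_\kappa$ or $u=1-f_\kappa$ for some $\kappa$, equals a rational constant $\gamma$. Adding copies of $f_\kappa+(1-f_\kappa)=1$ ensures that $\gamma>0$.

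Let $B$ be a multiple of $4n$ that exceeds every $\gamma$. Assign each *slot* $j\in\{1,\dots,B\}$ to an unknown $\kappa(j)$, so that each of $y_1,\dots,y_n$ receives exactly $B/(2n)$ slots. For large $B$, we can also give every unknown at least as many slots as there are terms in the longest equation.

*Step 2: The scheme.* The labels are the triples $(j,\sigma,\delta)$ consisting of a slot, a sign, and a binary digit. The first two variables are $S=X_1$ and $S'$. Every label carries the equation $S=(\delta+S')/2$. In a realization, $\delta$ is therefore almost surely the first binary digit of $S$. Define
$$
u_{j,\sigma}(t):=B\,\mathbb P(\text{the slot is }j\text{ and the sign is }\sigma\mid S=t).
$$

A *test* is an equation stating that a sum of whole and half terms, in functions $u_{j,\sigma}$ with distinct pairs $(j,\sigma)$, equals a rational constant $\gamma\in(0,B)$. We impose two families of tests.

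- The first consists of $u_{j,+}+u_{j',-}=1$ for all slots $j,j'$ with $\kappa(j)=\kappa(j')$, including $j=j'$.
- The second consists of the equations from Step 1. Each occurrence of $f_\kappa$ or $1-f_\kappa$ is replaced by $u_{j,+}$ or $u_{j,-}$, respectively, where $\kappa(j)=\kappa$ and no slot is used twice in one equation.

The first family holds exactly when there are functions $0\le f_\kappa\le1$ with
$$
u_{j,+}=f_{\kappa(j)},\qquad u_{j,-}=1-f_{\kappa(j)}. \tag{6}
$$
The second family then says that these functions solve the refinement system.

We now express each test by equations of the scheme. Say that a label *matches* a term if it has the term's slot and sign and, for a half term, also its digit. A label matches at most one term of a given test. Let $G$ be the event that the label matches some term. On $G$, let $T=S$ for a whole term and $T=S'$ for a half term. The measure $\mathbb P(G,\,T\in dt)$ has density equal to $1/B$ times the left-hand side of the test.

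Put $\theta=\gamma/B$. For this test, introduce two new variables $V,V'$ and the equations
$$
V=\theta T\quad\text{for matching labels},\qquad V=\theta+(1-\theta)V'\quad\text{for all other labels}. \tag{7}
$$
If $V$ is uniform, its restriction to $[0,\theta)$ shows that $\mathbb P(G,\,T\in dt)=\theta\,dt$. Thus the test holds in every realization. Conversely, if the test holds and $V'$ is an independent uniform variable, then (7) defines a uniform variable $V$.

Finally, set $\eta_l(j,\sigma,\delta)=\sigma$ on the slots of $y_l$. The number of other slots is even. Set $\eta_l=1$ on half of them and $\eta_l=-1$ on the rest. Under (6),
$$
6n\,\mathbb E[\eta_l(J)S^2]=\int_0^13t^2\big(2y_l(t)-1\big)\,dt. \tag{8}
$$
Let $m$, $A$, and $\Xi$ be given by Proposition 3.3.

*Step 3: Every attainable vector lies in $K$.* Let $F\in D(A,0)$. Proposition 3.3(i) gives a realization, and Step 2 gives a solution of the refinement system. By (8) and Proposition 4.1(i), $\pi(F)$ is an average of points of $K$ with respect to the probability density $3t^2$. Since $K$ is closed and convex, $\pi(F)\in K$.

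*Step 4: The affine map.* For $p\in\mathbb R^n$, define a signed measure $P_p$ as follows. The triple $(S,j,\sigma)$ has density $f^p_{\kappa(j)}(S)/B$ when $\sigma=1$, and density $(1-f^p_{\kappa(j)}(S))/B$ when $\sigma=-1$. Take the product with the law of independent uniform variables $V'$, one for each test, and with the law of $\omega$. Let $\delta$ be the first binary digit of $S$, put $S'=2S-\delta$, and define each $V$ by (7).

This makes $(J,X)$ a function on the sample space that does not depend on $p$ and satisfies the equations of the scheme pointwise. Define
$$
R_p:=3\int\Xi(J,X,\omega)\,\Xi(J,X,\omega)^\top dP_p.
$$
On each label, $X$ is a rational affine function of $S$ and the variables $V'$. By Propositions 3.3(ii)(b) and 4.1(iii), $R_p$ is a rational affine function of $p$ that can be computed. Proposition 3.3(ii)(a) and the calculation in (8), which is also valid for $P_p$, give
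$$
AR_pA^\top=0,\qquad 2n\,(R_p)_{1,l+1}=p_l\qquad\text{for every }p\in\mathbb R^n. \tag{9}
$$

If $p\in K$, then $P_p$ is a probability measure under which all tests hold. Hence $(J,X)$ is a realization, and Proposition 3.3(ii)(c) yields $F\in D(A,0)$ with $R(F)=R_p$ and $\pi(F)=p$. With Step 3, this proves (i) and one inclusion in (ii).

If $R_p=R(F)$ for some $F\in\mathcal U_m$, then (9) shows that $F\in D(A,0)$ and $\pi(F)=p$. By Step 3, $p\in K$. This proves (ii).

*Step 5: The converse.* By Proposition 2.2, the closed set $\mathcal R_m$ is the intersection over $N$ of the closed entrywise $12/N$-neighborhoods of $\mathcal R_m^N$. These neighborhoods form a computable sequence of rational polytopes. Substituting a rational affine map into their inequalities gives a description as in Definition 2.1. ∎

## 5. Solution estimates and the price of robustness

By Theorem 2.3(i), the support function of any nonempty effective convex set is a worst-case expected cost, namely $x\mapsto\sup_{F\in D(A,0)}\langle x,\pi(F)\rangle$. The difficulty therefore persists when the ambiguity set is known to be nonempty. One decision variable and one fixed cost suffice to exhibit it.

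For a matrix $A$ with at least two columns and $D(A,0)\ne\emptyset$, consider
$$
(\mathrm{AP})_r:\qquad\min_{x\in[0,1]}\ \sup_{F\in D(A,r)}\int\Big(\frac{x^2}2-x+6x\xi_1\xi_2\Big)dF(\xi).
$$
Let $\varphi_r$ be the corresponding bifunction on $[0,1]\times D(A,r)$. In the terminology of [12], the optimal value $\operatorname{minsup}\varphi_r$ is the minsup-value, and a minimizer is a minsup-point. The price of robustness is
$$
\Delta(r):=\operatorname{minsup}\varphi_r-\operatorname{minsup}\varphi_0.
$$
A real number is *computable* if an algorithm approximates it to any requested rational accuracy.

**Theorem 5.1** (absence of computable estimates).

(i) *No algorithm, given an integer matrix $A$ of arbitrary size with $D(A,0)\ne\emptyset$, returns a rational number at distance less than $1/4$ from $\operatorname{minsup}\varphi_0$. The same holds for distance less than $1/2$ from the minsup-point.*

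(ii) *There is one integer matrix $A$, with $D(A,0)\ne\emptyset$, for which the minsup-value and the unique minsup-point of $(\mathrm{AP})_0$ are not computable. As $r\downarrow0$, the bifunctions $\varphi_r$ lop-converge tightly to $\varphi_0$ and $\Delta(r)\to0$. However, no computable sequence of positive rationals $r^\nu$ satisfies $\Delta(r^\nu)\le1/\nu$ for all $\nu\in\mathbb N$.*

*Proof.* Let $\beta_r=\max_{F\in D(A,r)}6\int\xi_1\xi_2\,dF$. The outer objective is $x^2/2-(1-\beta_r)x$. If $\beta_r\ge0$, its unique minimizer is $x_r=\max\{0,1-\beta_r\}$, and its minimum is $-x_r^2/2$.

For (i), apply Theorem 2.3 with $n=1$ to the set that equals $\{0\}$ if $j\in H$ and $[0,1]$ otherwise. The minsup-point and minsup-value are $1$ and $-1/2$ in the first case, and both are $0$ in the second. Either approximation would decide $H$.

For (ii), let
$$
\beta=\sum_{j\notin H}4^{-j}=\frac13-\sum_{j\in H}4^{-j}.
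$$
This number is the limit of a computable nonincreasing sequence of rationals. It is not computable, since approximations of it determine its base-four digits, which are all $0$ or $1$, and hence determine $H$. Apply Theorem 2.3 to the effective convex set $[0,\beta]$. Then $\beta_0=\beta$, so neither $x_0$ nor $-x_0^2/2$ is computable.

The compact sets $D(A,r)$ decrease to $D(A,0)$, and the expected cost is continuous on the compact set $[0,1]\times\mathcal U_m$. Thus $\beta_r\to\beta$ and $\Delta(r)\to0$. Lop-convergence follows from [12, Proposition 4.2], which requires set-convergence of the ambiguity sets and continuous convergence of the costs. It is tight by compactness.

Suppose that a sequence $r^\nu$ as in the statement exists. If $\beta_r>1$, then $\Delta(r)=(1-\beta)^2/2\ge2/9$. Otherwise,
$$
\Delta(r)=\tfrac12(\beta_r-\beta)(2-\beta-\beta_r)\ge\tfrac13(\beta_r-\beta).
$$
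Hence $\beta_{r^\nu}\le\beta+3/\nu$ for $\nu\ge5$.

Now list all numbers $2R_{12}-3/\nu$ for which $\nu\ge5$, the matrix $R$ is a rational point of some $\mathcal R_m^N$, and $\operatorname{tr}(ARA^\top)\le3r^\nu$. Every listed number is at most $\beta$. Their supremum equals $\beta$, by Proposition 2.2 applied to a maximizer in $D(A,0)$ and because $r^\nu>0$. We can therefore approximate $\beta$ from below as well as from above. This makes $\beta$ computable, a contradiction. ∎

For the instance in (ii), the price of robustness thus admits no bound of the form $Cr^a$ or $C/(\log(1/r))^a$ near zero, with $C,a>0$. The conclusion carries over to the lop-distance between $\varphi_r$ and $\varphi_0$, which is at least $\Delta(r)/e$ by [12, Proposition 5.1 and Corollary 5.4] with $\rho=1$. Explicit rates in this setting consequently require an additional hypothesis, such as a constraint qualification.

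## Appendix. Proof of Theorem 2.5

The system of Proposition 4.1 has a solution if and only if $K\ne\emptyset$. As in Corollary 2.4(ii), solvability of refinement systems is therefore undecidable. We reduce it to the projection problem by gluing together switching configurations, a standard device in tomography that goes back to Lorentz [10]. We locate the support by means of a sum of functions of the marginals; compare [8, Remark 2.10].

Write $dt$ for Lebesgue measure on $(0,1)$ and $\tau_\#$ for the image of a measure under $\tau$. Put $\tau^\delta(t)=(\delta+t)/2$ for $\delta=0,1$.

*Step 1: Networks.* A *network* has finitely many nodes $P$, each with a rational constant $b_P$, and finitely many elements $e$, each with an unknown function $f_e:(0,1)\to[0,1]$. An element is attached to distinct nodes. Each attachment has a sign $s_{eP}$ and a map $\tau_{eP}\in\{\mathrm{id},\tau^0,\tau^1\}$. There are two kinds of elements.

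- A *link* has two attachments, with opposite signs.
- A *fork* has three attachments, with identity maps and signs that are not all equal.

Two elements may share at most one node. The network is *feasible* if the unknowns can be chosen so that
$$
\nu_P(f):=b_P\,dt+\sum_es_{eP}(\tau_{eP})_\#(f_e\,dt)\ge0\qquad\text{for every node }P.
$$

Every refinement system reduces to a network. First replace $f\circ\tau^\delta$ by a new unknown $f^\delta$, determined by
$$
2f\,dt=\tau^0_\#(f^0\,dt)+\tau^1_\#(f^1\,dt).
$$
Clear denominators, repeat terms so that all coefficients are $\pm1$, and replace each equation by two inequalities. Give each inequality a node. By adding inequalities $f\ge0$, we may assume that every unknown occurs at least three times.

For each unknown, form a ring of forks, one for each occurrence. Consecutive forks $e,e'$ share a node expressing $f_e-f_{e'}\ge0$, so they all carry the same function $f$. For an occurrence with sign $s$ and map $\tau$, attach its fork with sign $s$ to a new node with $b_P=0$. Attach a link to that node with sign $-s$ and the identity map, and to the node of the inequality with sign $s$ and map $\tau$. The link's function $f'$ satisfies $sf'\le sf$, and equality is allowed. Hence the network is feasible exactly when the system has a solution.

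*Step 2: Cubes in the plane.* Let
$$
\ell_1(z)=z_2,\qquad \ell_2(z)=z_1,\qquad \ell_3(z)=z_1-z_2,\qquad \ell_4(z)=z_1+z_2.
$$
Their kernels are spanned by $k_1=(1,0)$, $k_2=(0,1)$, $k_3=(1,1)$, and $k_4=(1,-1)$. A *cube* has the vertices $o+\sum_j\epsilon_ja_jk_j$, $\epsilon\in\{0,1\}^4$. Its *lines* pass through these vertices in the directions $k_i$. The *offset* of a line in direction $k_i$ is the value of $\ell_i$ on it.

Call the pairwise nonadjacent vertices $0000$, $0011$, and $1110$ the *anchors*. The six parameters $(o,a)$ are an invertible linear function of the anchors' locations.

Give each node a location, and give each element a cube. For a fork, place $0000$ and $0011$ at its two nodes of equal sign and $1110$ at the third node. For a link, place $0000$ and $1110$ at its nodes and $0011$ at a new location used by no other cube. Give the vertices of each cube alternating signs that agree with the signs of its attachments.

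For the moment, regard the locations as indeterminates. The eight lines of a cube in any one direction have distinct offsets. Translating all locations translates every cube. Therefore an offset that involves only one location $z$ equals $\ell_i(z)$, and its line passes through that anchor. A line whose offset involves two or more locations belongs to only one cube, because two cubes share at most one location. Consequently:

- A line through no node contains exactly two vertices, which are adjacent in one cube.
- A line through a node contains that node and one adjacent vertex from each cube attached there.

We claim that four lines, one in each direction, can be identically concurrent only at a vertex. Their common point $z$ is a linear function of the locations. Any two of the $\ell_i$ determine a point, so a location on which $z$ depends occurs in at least three of the four offsets. Any three such locations thus occur in a common offset and anchor a common cube. Since two cubes share at most one location, a single cube is anchored at all these locations, and all four lines belong to it.

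Write $z=o+\sum_ja_jz^j$ in the parameters of this cube. Then $\ell_i(z^j)\in\{0,\ell_i(k_j)\}$ for all $i,j$. Taking first $i=j$ and then some $i\ne j$ shows that $z^j\in\{0,k_j\}$. This proves the claim.

Choose rational locations outside finitely many hyperplanes, so that parallel lines coincide, and four lines meet, only when they do so identically. Multiply the locations by a large integer, and thicken each line to the strip on which $\ell_i$ differs from the offset by at most $4$. Parallel strips are then disjoint, and four strips in different directions meet only when their lines meet at a vertex. Call this intersection the *cell* of the vertex. All these choices are effective.

*Step 3: The histograms.* For an element $e$, let $x_0$ and $x_1$ be the maps of its attachments at $0000$ and $1110$. To its vertex $v$ with index $\epsilon$, attach the segment
$$
\gamma_v(t)=v+\big(3x_{\epsilon_1}(t),\,x_{\epsilon_2}(t)\big),\qquad t\in(0,1).
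$$
This segment lies in the cell of $v$. Its velocity $d$ satisfies $d_1>d_2>0$, so each $\ell_i$ is injective on the line containing it. If $v$ and $v'$ are adjacent in direction $k_i$, then
$$
\ell_i\circ\gamma_v=\ell_i\circ\gamma_{v'}. \tag{10}
$$
At a node $P$ with location $z_P$, the segment is $z_P+\tau_{eP}(t)(3,1)$.

Given bounded functions $f_e$, define a signed measure $\mu_f$ on the plane. At each node, place the image of $\nu_P(f)$ under $t\mapsto z_P+t(3,1)$. At every other vertex $v$ of the cube of $e$, place the image under $\gamma_v$ of $f_e\,dt$ if $v$ has positive sign, and of $(1-f_e)\,dt$ otherwise.

By (10), the contributions of $f_e$ cancel in pairs in each projection. The four projections of $\mu_f$ therefore do not depend on $f$, and they have rational step densities. If the network is feasible, then some $\mu_f$ is nonnegative. In particular, if one of the densities is negative on an interval, the network is infeasible. Otherwise, division by their common positive mass gives four rational histograms.

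*Step 4: Recovering a feasible solution.* Suppose that a nonnegative measure $\mu$ has the same four projections as the measures $\mu_f$. It is concentrated on the cells. We first show that it is concentrated on the lines containing the segments.

Let $(c_1,c_2,c_3,c_4)=(2,2,-1,-1)$, so that
$$
\sum_ic_i\ell_i(z)\ell_i(z')=0\qquad\forall z,z'\in\mathbb R^2. \tag{11}
$$
On the interval of $\ell_i$-values of each strip, choose a polynomial $u_i$ of degree at most two with
$$
u_i'\big(\ell_i(\gamma_v(t))\big)=c_i\,\ell_i\big(0,x_{\epsilon_2}(t)\big),
$$
where $v$ is a vertex on the line of the strip. Both sides agree for vertices adjacent in direction $k_i$. At a node, the condition reads $u_i'(\ell_i(z_P+x(3,1)))=c_i\ell_i(0,x)$, which is the same for all attached elements. The choice is thus consistent.

Put $U(z)=\sum_iu_i(\ell_i(z))$ on the cells. By (11), the gradient of $U$ vanishes along each segment. Its Hessian on the cell therefore annihilates $d$, and its first diagonal entry is
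$$
\frac{d_2}{d_1-d_2}-\frac{d_2}{d_1+d_2}>0.
$$
Thus, on each cell, $U$ is a constant plus a positive multiple of the squared distance to the line containing the segment.

The graph of the four-dimensional cube remains connected after removal of at most three vertices. For adjacent vertices that are not nodes, the $\mu$-masses of the two cells sum to one. Hence there are constants $\bar f_e$ such that $\mu$ and $\mu_{\bar f}$ give equal mass to all cells not at nodes. The projection along any line through a node shows that they agree on that node's cell as well.

Equality of projections gives $\int U\,d\mu=\int U\,d\mu_{\bar f}$. The constants on the cells cancel, and so the squared distances vanish $\mu$-almost everywhere.

At each vertex $v$ that is not a node, $\mu$ is therefore the image of a nonnegative measure $\nu_v$ on $\mathbb R$ under the affine extension of $\gamma_v$. By (10), two adjacent vertices of this kind satisfy $\nu_v+\nu_{v'}=dt$. Connectivity yields one function $0\le f_e\le1$ for each cube such that $\nu_v$ equals $f_e\,dt$ or $(1-f_e)\,dt$, according to the sign of $v$. The projections then determine the measure at each node. Hence $\mu=\mu_f$, and $\mu\ge0$ shows that the network is feasible. This proves the first assertion.

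*Step 5: Covariance matrices.* The histograms of $\zeta_1$, $\zeta_2$, and $\zeta_1+\zeta_2$ determine the only possible second-moment matrix of $(\zeta_1,\zeta_2)$, and hence that of $(\zeta_1,\zeta_2,\zeta_1+\zeta_2,\zeta_1-\zeta_2)$. This matrix is rational. Any random vector $\xi$ with this second-moment matrix satisfies $\xi_3=\xi_1+\xi_2$ and $\xi_4=\xi_1-\xi_2$ almost surely. The four histograms also fix rational means, so prescribing second moments is equivalent to prescribing covariances. The second assertion follows. ∎

## References

[1] J. M. Altschuler and E. Boix-Adserà, *Hardness results for multimarginal optimal transport problems*, Discrete Optim., 42 (2021), 100669.

[2] J. A. De Loera and S. Onn, *All linear and integer programs are slim 3-way transportation programs*, SIAM J. Optim., 17 (2006), pp. 806–821.

[3] L. Devroye and G. Letac, *Copulas with prescribed correlation matrix*, in Séminaire de Probabilités XLVII, Lecture Notes in Math. 2137, Springer, 2015, pp. 585–601.

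[4] P. Embrechts, A. McNeil, and D. Straumann, *Correlation and dependence in risk management: Properties and pitfalls*, in Risk Management: Value at Risk and Beyond, Cambridge University Press, 2002, pp. 176–223.

[5] H. Fu, C. A. Miller, and W. Slofstra, *The membership problem for constant-sized quantum correlations is undecidable*, arXiv:2101.11087, 2021.

[6] R. J. Gardner, P. Gritzmann, and D. Prangenberg, *On the computational complexity of reconstructing lattice sets from their X-rays*, Discrete Math., 202 (1999), pp. 45–71.

[7] S. Ghosh and S. G. Henderson, *Chessboard distributions and random vectors with specified marginals and covariance matrix*, Oper. Res., 50 (2002), pp. 820–834.

[8] N. A. Gladkov, A. V. Kolesnikov, and A. P. Zimin, *The multistochastic Monge–Kantorovich problem*, arXiv:2008.07926, 2020.

[9] D. Kuhn, S. Shafiee, and W. Wiesemann, *Distributionally robust optimization*, arXiv:2411.02549, 2024.

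[10] G. G. Lorentz, *A problem of plane measure*, Amer. J. Math., 71 (1949), pp. 417–426.

[11] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA, 1993.

[12] J. O. Royset and R. J-B Wets, *Variational theory for optimization under stochastic ambiguity*, SIAM J. Optim., 27 (2017), pp. 1118–1149.

[13] A. Salomaa and M. Soittola, *Automata-Theoretic Aspects of Formal Power Series*, Springer, New York, 1978.

[14] B. Wang and R. Wang, *Joint mixability*, Math. Oper. Res., 41 (2016), pp. 808–826.

[15] B. Wang, R. Wang, and Y. Wang, *Compatible matrices of Spearman's rank correlation*, Statist. Probab. Lett., 151 (2019), pp. 67–72.

[16] R. Wang, *Current open questions in complete mixability*, Probab. Surv., 12 (2015), pp. 13–32.

[17] Z. Wang and M. Navascués, *Two dimensional translation-invariant probability distributions: Approximations, characterizations and no-go theorems*, arXiv:1703.05640, 2017.
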